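# Which Training Runs Can Be Valued Exactly? Data Shapley for Least-Squares SGD with Polynomial-Time Algorithms and Sharp Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Data Shapley scores a training example by its average effect over exponentially many retraining runs. Efficient exact algorithms have centered on nearest-neighbor rules, and the complexity for models trained by gradient descent has remained open. We determine it for least-squares stochastic gradient descent (SGD) in the main sampling regimes. With $n$ examples in dimension $d$, all Shapley values of a one-pass run can be computed exactly in $O(n^2d^2)$ operations. If one order is reused for $E$ epochs with a constant step size, the problem is polynomial whenever $E$ or $d$ is fixed. When both grow, an exponent linear in $E$ is necessary under the Exponential Time Hypothesis. A single reshuffle makes the problem #P-hard in dimension two, even for random data and random orders, whereas dimension one is always tractable. Sampling with replacement becomes hard after about $\sqrt n$ steps. Averaging the utility over the shuffles changes the boundary: for any fixed number of epochs, fixed dimension is tractable and unrestricted dimension is #P-hard. All results also hold for Banzhaf values.

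## 1 Introduction

Data values are used to pay contributors and to find harmful examples. The standard definition, Data Shapley, averages the effect of adding an example to every subset of the others (Ghorbani and Zou 2019). Monte Carlo estimates require repeated retraining, and two estimates can rank the same examples quite differently (Lyu and Peng 2026).

It is therefore natural to ask which learning algorithms admit efficient exact values. Jia et al. (2019) gave a positive answer for nearest neighbors, and later work extended it to several variants of that rule. These algorithms rely on a prediction being a vote or an average over nearby points. Gradient training lacks this structure, since removing one example changes every later update. Existing methods for such models sample, substitute a nearest-neighbor proxy, or change the game.

We answer the question for SGD on the squared loss, which includes training a linear head on fixed features. The deciding factor is the order in which examples are revisited. Our contributions are:

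- **Exact computation in any dimension.** All values are computable in polynomial time when the schedule has bounded cutwidth. This covers one pass and any fixed number of passes in a common order.
- **Sharp hardness.** Two reshuffled epochs in two dimensions are #P-hard, in the worst case and on average. Neither number can be lowered. We also locate the threshold for sampling with replacement and show that our exponent in the number of epochs is optimal up to a constant factor.
- **A second boundary for seed-averaged utilities.** When the utility is averaged over the shuffles, tractability depends on the dimension and no longer on whether the data are reshuffled.

## 2 Data Valuation along a Training Schedule

**Data, schedule, and utility.** An instance consists of examples $(x_i,y_i)\in\mathbb Q^d\times\mathbb Q$ for $i\in[n]$, a validation set, an initial point $w_0$, step sizes $\eta_t$, and a *schedule* $\sigma\in[n]^T$. All numbers are rational. A coalition is a vector of switches $z\in\{0,1\}^n$. Training on it skips the absent examples:

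$$
w_t=w_{t-1}-\eta_t z_{\sigma_t}\,(x_{\sigma_t}^\top w_{t-1}-y_{\sigma_t})\,x_{\sigma_t}.
$$

The utility $v(z)$ is minus the mean squared validation error of $w_T$. Put $D=d+1$ and $u_t=(w_t,1)$. Then

$$
u_t=A_t(z_{\sigma_t})u_{t-1},\qquad
A_t(a)=I-a\eta_t\binom{x_{\sigma_t}}{0}\binom{x_{\sigma_t}}{-y_{\sigma_t}}^{\!\top},\qquad
v(z)=-u_T^\top Wu_T. \tag{1}
$$

Here $W$ is the second-moment matrix of $(x,-y)$ over the validation set, which we take as given.

**Values.** Let $\widetilde v(p_1,\dots,p_n)$ be the mean of $v(z)$ under independent switches $z_i\sim\mathrm{Bernoulli}(p_i)$. Write $\mathbb E_p$ for the expectation when every $p_i$ equals $p$. The *value* of example $i$ is

$$
\Phi_i=\int_0^1\partial_i\widetilde v(p\mathbf 1)\,\mu(dp)
=\int_0^1\mathbb E_p\big[v(z^{i\leftarrow1})-v(z^{i\leftarrow0})\big]\,\mu(dp). \tag{2}
$$

Lebesgue measure gives the Shapley value (Owen 1972), and the point mass at $1/2$ gives the Banzhaf value. Every statement below holds for both. Hardness is under Turing reductions.

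**Sampling schemes.** A *single-shuffle* schedule repeats one permutation for $E$ epochs. A *reshuffled* schedule uses a separate permutation in each epoch. In their random versions the permutations are uniform and independent. With a constant step size, skipping absent examples is then ordinary retraining on the coalition in the induced orders, which are again uniform. A *with-replacement* schedule has independent uniform entries. The realized schedule is part of the input, except in Section 5.

| Schedule | Polynomial time | Hard |
|---|---|---|
| One pass | always | |
| Single shuffle | $E$ fixed, or $d$ fixed | both growing, under ETH |
| Reshuffled, fixed $E\ge2$ | $d=1$ | $d\ge2$, also on average |
| With replacement | $d=1$, or $T=O(\sqrt{n\log n})$ in expectation | $d\ge2$ and $n^{1/2+\delta}\le T=O(n)$, on average |
| Averaged over shuffles, fixed $E$ | $d$ fixed | $d$ unrestricted |

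*Table 1: Complexity of exact values with a constant step size. ETH is the Exponential Time Hypothesis.*

**Relation to data valuation and structured Shapley computation.** Exact data values are known for unweighted, threshold, and weighted nearest neighbors (Jia et al. 2019; Wang et al. 2023, 2024; Lyu and Peng 2026). Some variants of these rules are #P-hard (Zhang et al. 2026; Lyu and Peng 2026). For linear regression, Kwon et al. (2021) derive formulas for the distributional Shapley value, which averages over datasets. Hara et al. (2019) estimate the effect of skipping one example in SGD. In-Run Data Shapley approximates a separate game at each step of one trajectory (Wang et al. 2025). None of these computes (2) for SGD.

For feature attribution, Marzouk et al. (2025) show that tensor trains are tractable and general tensor networks are #P-hard. Mohammadi et al. (2026) evaluate (2) by quadrature for product games. The closest algorithm is that of Takada and Shingaki (2026), who combine a forward moment recursion, a backward sweep, and quadrature for linear causal models. They do not consider data valuation, but their result can be applied to one pass, where it costs $O(n^4)$ (Appendix A). It requires each player to act at a single node, which fails once an example is revisited. To our knowledge, the multi-epoch algorithms and all the lower bounds below are new.

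## 3 Exact Computation for Schedules of Small Width

**One pass.** Suppose $\sigma=(1,\dots,n)$ and write $A_i=A_i(1)$. The switch $z_i$ is independent of $u_{i-1}$. Starting from $S_0=u_0u_0^\top$ and $H_n=-W$, we therefore have

$$
S_i=(1-p)S_{i-1}+pA_iS_{i-1}A_i^\top,\qquad
H_{i-1}=(1-p)H_i+pA_i^\top H_iA_i,
$$

$$
\partial_i\widetilde v(p\mathbf 1)=\langle H_i,\;A_iS_{i-1}A_i^\top-S_{i-1}\rangle .
$$

**Revisited examples.** In a second epoch, the iterate already depends on the switch it is about to meet. We instead run the recursion over examples and process all visits to an example together. The cost is governed by the *width*

$$
c=\max_{j}\ \#\{t<T:\text{ exactly one of }\sigma_t,\sigma_{t+1}\text{ is at most }j\}.
$$

Any supplied numbering of the examples may be used. Unused examples have value zero and can be deleted, so in this section $T\ge n\ge2$.

**Theorem 3.1 (Exact values from the schedule width).** For a schedule of width $c$, all $n$ values can be computed exactly in $O(nTD^{2c})$ arithmetic operations on rationals of polynomial bit length.

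**Corollary 3.2 (Common orders).** One pass costs $O(n^2d^2)$ operations, and $E$ single-shuffle epochs cost $O(En^2D^{4E-2})$. For fixed $d$ and $c$, the cost can be reduced to $O(T+n\operatorname{polylog}n)$.

These statements place no condition on the data or the step sizes. Appendix A extends them to kernels, momentum, and minibatches. Three further regimes are tractable without a constant bound on the width.

**Proposition 3.3 (Further tractable regimes).** All values can be computed exactly:

1. in time polynomial in the input length, including $E$, for single shuffle in fixed dimension when every epoch uses the same step sizes;
2. in polynomial time for every schedule when $d=1$;
3. in expected polynomial time for with-replacement schedules with $T=O(\sqrt{n\log n})$, where $n$ counts all examples.

## 4 Hardness from Revisiting Examples

All hardness results use $w_0=0$, one validation point, and an arbitrary fixed rational step size $\eta\in(0,1]$.

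**Theorem 4.1 (One reshuffle suffices).** Fix $d\ge2$ and $E\ge2$. Computing the value of one example under a reshuffled schedule is #P-hard. This holds even when all training inputs have norm at most one and all labels are given exactly by one linear function.

The reduction visits the entries of a matrix by rows in the first epoch and by columns afterwards. A switch is shared by all visits to its example, so it can force the row and column choices to agree. One coefficient of the value is then a multiple of the permanent.

**Random instances.** Call the data *random* if all features and labels, including those of the validation point, are independent and uniform on the $\beta$-bit binary fractions in $[0,1)$, where $\beta=\lceil4\log_2n\rceil$.

**Theorem 4.2 (Average-case hardness).** Fix $d\ge2$. Draw random data and, independently, a schedule from one of the following distributions:

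1. random reshuffling with a fixed $E\ge2$;
2. sampling with replacement for $T(n)$ steps, where $T$ is polynomial-time computable and $n^{1/2+\delta}\le T(n)=O(n)$ for a fixed $\delta\in(0,1/2]$.

If a polynomial-time algorithm returns the exact value vector with probability at least $9/10$ for all large $n$, then $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$.

Thus, on the same random data in the plane, two epochs can be valued in nearly linearly many operations if the order is reused, and are intractable if it is redrawn. Together with Proposition 3.3, the theorem also places the with-replacement threshold at $T=n^{1/2+o(1)}$.

**Theorem 4.3 (The exponent must grow with the epochs).** Unless ETH fails, there is no computable $f$ for which single-shuffle values can be computed in time $f(E)N^{o(E)}$. Here $N$ is the input length and the dimension is unrestricted.

## 5 Seed-Averaged Valuation

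One may prefer to value the randomized algorithm instead of one realized run. The utility is then $\bar v(z)=\mathbb E_\sigma v_\sigma(z)$, where $v_\sigma$ is the utility under schedule $\sigma$.

**Theorem 5.1 (Dimension determines the averaged problem).** Fix $E\ge1$, and consider random single shuffle or random reshuffling with a constant step size. For every fixed $d$, all values of $\bar v$ can be computed exactly in polynomial time. When $d$ is part of the input, computing one value is #P-hard.

Neither convention is uniformly easier. In the plane, the average over all reshuffles is tractable although a typical reshuffle is not. In high dimension, every one-pass order is tractable although their average is not.

## 6 Conclusion and Limitations

Exact Data Shapley extends beyond nearest neighbors to least-squares SGD in any dimension, and Table 1 shows where this tractability ends. The algorithms need updates that are affine in the state and a quadratic utility. The lower bounds concern exact values and do not preclude additive approximation by sampling. We have not classified random reshuffling with a growing number of epochs, or sampling with replacement when $T/n\to\infty$. Floating-point stability is not analyzed.

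---

# Supplementary Material

**Appendix organization.** Appendix A gives extensions and identifies the earlier techniques that we use. Appendix B proves the results in the order stated.

## A Extensions and Closest-Work Reductions

**Other affine updates.** The proof of Theorem 3.1 uses only the linear recursion and quadratic utility in (1), and that each $A_t(a)-I$ has rank at most one. Arbitrary step matrices cost one more factor of $D$. This covers weight decay, momentum, iterate averaging, and minibatches with a fixed normalization, after the state is enlarged by a velocity or an accumulator.

**Kernels and the causal reduction.** For a kernel $k$ and $w_0=0$, the dual coefficients obey

$$
\alpha\leftarrow\alpha-\eta_tz_i\Big(\sum_jk(x_i,x_j)\alpha_j-y_i\Big)e_i,\qquad i=\sigma_t .
$$

Theorem 3.1 therefore holds with $D=n+1$. For one pass, $\alpha_i=\eta_iz_i\big(y_i-\sum_{j<i}k(x_i,x_j)\alpha_j\big)$. This is an ordered linear causal model with one player per node, to which the $O(n^4)$ algorithm of Takada and Shingaki (2026) applies.

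**Earlier techniques.** Lemma B.1 is an abstract form of their sweep and quadrature, with rational nodes. Contracting a tensor network along small cuts is standard (Markov and Shi 2008). The permanent arises from products of row sums and column sums in Arvind et al. (2009), and cancellation by roots of unity appears in the permanent estimator of Karmarkar et al. (1993). Section B.5 uses random self-reduction (Lipton 1991; Gemmell and Sudan 1992). Barvinok (2000) exploited the tractability of symmetrized products in algebras of fixed dimension, as we do in Section B.7.

## B Proofs and Technical Lemmas

### B.1 Proofs of Theorem 3.1 and Corollary 3.2

**Lemma B.1 (Sweep).** Suppose $v(z)=\langle H_n,\,C_n(z_n)\cdots C_1(z_1)M_0\rangle$ for linear maps $C_i(0),C_i(1)$. Let $\tau_i$ bound the dimensions of these two maps and the cost of applying them or their transposes. Then all values can be computed in $O(n\sum_i\tau_i)$ operations.

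*Proof.* Put $\bar C_i=(1-p_i)C_i(0)+p_iC_i(1)$. By independence, $\widetilde v=\langle H_n,\bar C_n\cdots\bar C_1M_0\rangle$. With $M_i=\bar C_iM_{i-1}$ and $H_{i-1}=\bar C_i^\top H_i$,

$$
\partial_i\widetilde v=\langle H_i,(C_i(1)-C_i(0))M_{i-1}\rangle .
$$

Hence all derivatives at one point cost $O(\sum_i\tau_i)$. The integrand in (2) has degree at most $n-1$, so interpolatory quadrature at $1/n,2/n,\dots,1$ is exact. Its weights are the integrals of the Lagrange basis polynomials and take $O(n^2)$ operations. ∎

*Proof of Theorem 3.1.* By (1),

$$
v(z)=-\operatorname{vec}(W)^\top A_T(z_{\sigma_T})^{\otimes2}\cdots A_1(z_{\sigma_1})^{\otimes2}\,u_0^{\otimes2}.
$$

Split the schedule into maximal blocks of consecutive steps on the same example. Absorb the two boundary vectors into the first and last blocks. Place an index in $[D^2]$ at each boundary between blocks. Then $v(z)$ is the sum, over all these indices, of a product with one factor per block. Each factor depends only on its adjacent indices and on the switch of its example.

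Call an index *open at $j$* if exactly one of its two blocks belongs to an example in $[j]$. At most $c$ indices are open at any $j$, and none at $0$ or $n$. Let $C_j(a)$ act on arrays over the indices open at $j-1$ as follows. It multiplies by all factors of example $j$ with $z_j=a$, and sums over the indices that cease to be open. Every factor is used once and every index is summed once, so $v(z)=C_n(z_n)\cdots C_1(z_1)\,1$.

To apply $C_j(a)$, absorb the blocks of example $j$ one at a time.

- If both indices of the block are present, apply its steps along one axis and take the trace over the two axes.
- If one is present, apply its steps, or their transposes, along that axis.
- If neither is present, append an identity matrix as two new axes and apply the steps along one of them.
- An end block is a vector, which is contracted with an axis or appended as one.

Blocks of the same example share no index. Each therefore changes the number of axes by an amount that does not depend on the order of absorption. Absorb them in increasing order of this amount. The number of axes first falls and then rises, so it never exceeds $c$.

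Applying $A_t^{\otimes2}$ to a vector costs $O(D^2)$, because $A_t-I$ has rank at most one. Each step thus costs $O(D^{2c})$ on the whole array, and the same holds for the transposed operations. So $\sum_j\tau_j=O(TD^{2c})$, and Lemma B.1 applies.

Finally, every array entry is a sum of at most $2^{\operatorname{poly}(T,d)}$ products of $O(T)$ inputs and quadrature nodes. Its bit length is therefore polynomial. ∎

*Proof of Corollary 3.2.* Number the examples in their common order. Each cut is crossed $E$ times within epochs and $E-1$ times between them, so $c=2E-1$.

For fixed $d$ and $c$, the matrices $C_i(a)$ have constant size and can all be formed in $O(T)$ operations. Put $F(\varepsilon)=\int\widetilde v(p\mathbf 1+\varepsilon)\,\mu(dp)$, so that $\Phi=\nabla F(0)$. The integrand is a product of $n$ constant-size matrices with entries affine in $p$. A balanced product tree with fast polynomial multiplication computes $F$ by an arithmetic circuit of size $n\operatorname{polylog}n$. The gradient of a circuit costs only a constant factor more (Baur and Strassen 1983). ∎

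### B.2 Proof of Proposition 3.3

*(1)* Let $P_i=A_i(z_i)\cdots A_1(z_1)$, so that $u_T=P_n^Eu_0$. The utility is a homogeneous polynomial of degree $2E$ in the entries of $P_n$. There are at most $(2E+1)^{D^2}$ monomials of that degree. Since $P_i=A_i(z_i)P_{i-1}$, the vector of these monomials in $P_i$ is a linear image of the corresponding vector for $P_{i-1}$, under a map depending only on $z_i$. For fixed $D$, these maps and the coefficients of the utility are obtained in polynomial time by expansion. Apply Lemma B.1.

*(2)* When $d=1$, put $a_t=1-\eta_tz_{\sigma_t}x_{\sigma_t}^2$. Then

$$
w_T=w_0\prod_ta_t+\sum_t\eta_tz_{\sigma_t}x_{\sigma_t}y_{\sigma_t}\prod_{t'>t}a_{t'} .
$$

Hence $v$ is a sum of $O(T^2)$ functions of the form $\prod_if_i(z_i)$. Apply Lemma B.1 to each.

*(3)* Let $R$ be the number of examples that occur more than once, and sum over the $2^R$ settings of their switches. For each setting, their steps are deterministic and every other switch acts at most once. The conditional mean utility and its gradient are then given by the sweep in time order. Weighting by the probability of the setting and using the product rule gives $\nabla\widetilde v$. The total time is $2^R$ times a polynomial.

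Given the past, step $t$ repeats an earlier example with probability at most $(t-1)/n$. Therefore

$$
\mathbb E\,2^R\le\prod_{t\le T}\Big(1+\frac{t-1}n\Big)\le e^{T^2/(2n)}=n^{O(1)}.\qquad∎
$$

### B.3 Tools for the reductions

**Interpolation.** By (1) and (2), each value is a polynomial of total degree at most $4T+2$ in the training and validation coordinates. The same is true for $\bar v$. Suppose these coordinates are rational polynomials of constant degree in a constant number of variables. Polynomially many exact evaluations on a rational grid then recover the value as a polynomial in those variables. We may afterwards substitute a fixed root of unity for a variable and extract coefficients in the others.

We can therefore analyze complex data while querying only rational instances. Below, $\langle a,b\rangle=a^\top b$ is bilinear, without conjugation, and $[s^k]$ denotes the coefficient of $s^k$.

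**Walk expansion.** Suppose all labels, including that of the validation input $x_{\rm val}$, equal $\langle x,w^*\rangle$. Each step multiplies $w-w^*$ by $I-\eta z_ix_ix_i^\top$. Expanding the product and using $w_0=0$ gives $v=-\rho^2$, where

$$
\rho(z)=\sum_{\ell\ge0}\ \sum_{t_1<\dots<t_\ell}(-\eta)^\ell\Big(\prod_{j}z_{\sigma_{t_j}}\Big)
\langle w^*,x_{\sigma_{t_1}}\rangle\langle x_{\sigma_{t_1}},x_{\sigma_{t_2}}\rangle\cdots\langle x_{\sigma_{t_\ell}},x_{\rm val}\rangle. \tag{3}
$$

The term for $\ell=0$ is $\langle w^*,x_{\rm val}\rangle$. We call each term a *walk*. Scaling all training inputs by $s$ multiplies a walk of length $\ell$ by $s^{2\ell}$.

**Prescribed inner products.** Let $\iota^2=-1$, $g=(1,\iota)$, and $h=(1,-\iota)$. Then

$$
\langle g,g\rangle=\langle h,h\rangle=0,\qquad\langle g,h\rangle=2. \tag{4}
$$

For any symmetric matrix $K$, the vectors $e_a\otimes g+\frac14(Ke_a)\otimes h$ have pairwise inner products $K_{ab}$. When the dimension is unrestricted, we may thus prescribe all inner products in (3), treating $\iota$ as an interpolation variable.

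### B.4 Proof of Theorem 4.1

Computing the permanent of $B\in\{0,1\}^{m\times m}$ is #P-hard (Valiant 1979). We may assume that $m$ is even by appending a $1\times1$ identity block. Put $r=2E$. We work in two coordinates and set any others to zero.

An *$(m,E)$-frame* in a schedule consists of disjoint time intervals $I_{e,a}$, for $e\in[E]$ and $a\in[2m]$, in lexicographic order, together with the following distinct examples:

- *separators* $o_j$ for $j\in[m]$, where $o_j$ occurs once in $I_{e,2j}$ for each $e$;
- *entries* $(j,k,l)$ for $j,k\in[m]$ and $0\le l<r$, where $(j,k,l)$ occurs once in $I_{1,2j-1}$ and once in $I_{e,2k-1}$ for each $e\ge2$.

These examples occur nowhere else. Let $\zeta$ be a primitive $4E$-th root of unity, and take $\iota=\zeta^E$ in (4). Set

$$
x_{(j,k,l)}=sB_{jk}\zeta^l g,\qquad x_{o_j}=sh,\qquad w^*=h,\qquad x_{\rm val}=g. \tag{5}
$$

All other inputs are zero, and all labels are $\langle x,w^*\rangle$.

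**Lemma B.2 (Permanent coefficient).** For the data (5), $\Phi_{o_1}$ is a polynomial $F_B(s)$ of degree at most $8mE$. It is the same for every schedule with an $(m,E)$-frame. Moreover,

$$
[s^{8mE}]F_B=\gamma\operatorname{per}(B),
$$

where $\gamma$ is a nonzero rational number with $O(m\log m)$ bits, independent of $B$ and computable in polynomial time.

*Proof.* By (4), a nonzero walk of positive length starts with an entry, alternates between entries and separators, and ends with a separator. It uses at most one step in each interval. Hence $\rho$, as a function of the frame's switches, does not depend on the rest of the schedule or on the order within intervals. By (2), neither does $\Phi_{o_1}$.

Such a walk has length at most $2mE$, with equality exactly when it takes one step in every interval. Define

$$
\xi_{jk}=B_{jk}\sum_{l=0}^{r-1}\zeta^{2l}z_{(j,k,l)},\qquad R_j=\sum_k\xi_{jk},\qquad C_k=\sum_j\xi_{jk}.
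$$

Each of the $2mE+1$ inner products of a longest walk contributes a factor $2$, and each chosen entry contributes $B_{jk}\zeta^{2l}$. Using $z_{o_j}^2=z_{o_j}$ and squaring,

$$
[s^{8mE}]\,v=-4(2\eta)^{4mE}\prod_jz_{o_j}\prod_jR_j^2\prod_kC_k^{\,r-2}. \tag{6}
$$

Under $\mathbb E_p$ the variables $\xi_{jk}$ are independent. A cyclic shift of $l$ preserves the law of the switches and multiplies $\xi_{jk}$ by $\zeta^2$, a primitive $r$-th root of unity. Thus $\mathbb E_p\xi_{jk}^a=0$ for $0<a<r$. The $r$-th moment then equals the $r$-th cumulant, and additivity of cumulants gives

$$
\mathbb E_p\xi_{jk}^r=B_{jk}\,r\kappa_r(p).
$$

Here $\kappa_r$ is the $r$-th cumulant of $\mathrm{Bernoulli}(p)$, an integer polynomial in $p$.

Expand $\prod_jR_j^2\prod_kC_k^{r-2}$. Each $\xi_{jk}$ has exponent at most $r$, so a term has nonzero mean only if all its exponents are $0$ or $r$. Exponent $r$ requires $\xi_{jk}$ to be chosen in both factors of row $j$ and in all $r-2\ge2$ factors of column $k$. The surviving terms therefore correspond to the permutations of $[m]$, each once. The expectation is $(r\kappa_r(p))^m\operatorname{per}(B)$. By (2) and (6),

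$$
\gamma=-4(2\eta)^{4mE}\int_0^1p^{m-1}\big(r\kappa_r(p)\big)^m\mu(dp).
$$

The integrand is nonnegative because $m$ is even. It is positive at $1/2$, since $\kappa_r(1/2)$ is $(2^r-1)/r$ times the $r$-th Bernoulli number, which is nonzero for even $r$. So $\gamma\ne0$ for both measures. Expanding the integrand gives the bounds on its size and cost. ∎

To prove the theorem, use only the $rm^2+m$ frame examples and list them as the frame prescribes. Each epoch is then a permutation. Interpolate $\Phi_{o_1}$ in the two variables $s,\zeta$ on a rational grid in $(0,1/2]^2$. On this grid all training inputs have norm at most one, and the labels are linear. Lemma B.2 yields $\operatorname{per}(B)$. ∎

### B.5 Proof of Theorem 4.2

We use the assumed algorithm to compute $\operatorname{per}(B)$ for all large even $m$.

**Frames under reshuffling.** Take $n=(2m)^{E+1}$. Generate each epoch by giving the examples independent uniform labels in $[2m]$, sorting by label, and breaking ties uniformly. By symmetry, the permutations are uniform and independent. Let $I_{e,a}$ consist of the steps of epoch $e$ with label $a$.

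A frame needs at most $r$ examples for each of $m^2+m$ distinct label vectors. The number of examples with a given label vector is binomial with mean $2m$. For $m\ge r$, it is below $r$ with probability at most $e^{-m/4}$. So we find a frame with probability $1-o(1)$.

**Frames under sampling with replacement.** Take $E=2$ and $n=m^{\lceil3/\delta\rceil}$. Use $4m$ consecutive intervals of length $\ell=\lfloor T/(4m)\rfloor$. Fix two of them, and let $X$ count the examples that occur once in each and nowhere else. One example qualifies with probability

$$
\pi=\ell^2n^{-2}(1-1/n)^{T-2}.
$$

Since $T=O(n)$, we have $\mathbb EX=\Omega(n^{2\delta}/m^2)=\Omega(m^4)$. Two given examples both qualify with probability

$$
\ell^2(\ell-1)^2n^{-4}(1-2/n)^{T-4}\le\pi^2(1-1/n)^{-4}.
$$

Chebyshev's inequality gives $\Pr(X<4)=O(1/\mathbb EX+1/n)=O(m^{-4})$. A union bound over the $m^2+m$ required pairs of intervals shows that we find a frame with probability $1-o(1)$.

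**Reduction modulo primes.** Choose $m$ primes $q\in[n^2,2n^2]$ with $q\equiv1\pmod{4E}$ that divide no numerator or denominator of $\gamma$ or $\eta$. By the prime number theorem for arithmetic progressions there are $\Theta(n^2/\log n)$ candidates, and only $O(m\log m)$ are excluded. They can be found by trial division. Their product exceeds $m!$, so it suffices to find $\operatorname{per}(B)$ modulo each.

Fix such a $q$. The coalition weights in (2) have denominators dividing $n!\,2^n$. The values therefore reduce to polynomials over $\mathbb F_q$ of degree at most $\Delta=4T+2$ in the $O(n)$ data coordinates. The field $\mathbb F_q$ contains an element of order $4E$, which is a root of the corresponding cyclotomic polynomial. Sending $\zeta$ to this element preserves the identities of Lemma B.2. It remains to evaluate $F_B(s)\in\mathbb F_q$ at $8mE+1$ distinct points and interpolate.

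**Evaluating at one point.** Fix $s$. Draw a schedule, and abandon the trial if no frame is found. Otherwise let $\theta$ be the data vector (5) over $\mathbb F_q$, and draw a uniform vector $\theta'$ of the same length. Put $L=10(\Delta+1)$, which is less than $q$. For each $t\in[L]$, the point $\theta+t\theta'$ is uniform given the schedule and the frame.

Lift each coordinate of this point independently to a uniformly chosen $\beta$-bit fraction with that residue. The residue of a uniform $\beta$-bit fraction is within $q2^{-\beta}\le2n^{-2}$ of uniform in total variation. The lifted dataset is therefore within $O(1/n)$ of random data. Run the assumed algorithm on it and reduce the reported value of $o_1$ modulo $q$, using zero if that is undefined.

The expected number of wrong answers in a trial is at most $(1/10+o(1))L$. By Markov's inequality, more than $0.45L$ are wrong with probability at most $2/9+o(1)$. The correct answers are the values of the polynomial $t\mapsto\Phi_{o_1}(\theta+t\theta')$, of degree at most $\Delta$. Berlekamp–Welch decoding recovers such a polynomial in polynomial time from $L$ values with at most $(L-\Delta-1)/2=0.45L$ errors (see Gemmell and Sudan 1992). Its value at $t=0$ is $F_B(s)$.

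A trial thus returns $F_B(s)$ with probability at least $2/3$. Since $F_B$ does not depend on the schedule, the majority of $m$ independent trials errs with probability $e^{-\Omega(m)}$. A union bound over $s$ and $q$ gives a randomized polynomial-time algorithm for the permanent. ∎

### B.6 Proof of Theorem 4.3

Multicolored Clique asks whether a graph $G$, with vertices partitioned into $k$ colors, has a clique with one vertex of each color. Unless ETH fails, it has no $f(k)|G|^{o(k)}$ algorithm for any computable $f$ (Cygan et al. 2015, Chapter 14). Adding a universal vertex of a new color makes $k$ even. Put $E=k/2$, and let the edges be $e_1,\dots,e_M$.

**Construction.** Every epoch visits the $L=2M+3$ layers

$$
\{o\},\ P_0,\ Q_1,\ P_1,\ \dots,\ Q_M,\ P_M,\ \{o'\}
$$

in this order, with a fixed order inside each layer. Each $P_j$ and $Q_j$ contains a copy of every vertex. Each $Q_j$ also contains four extra examples, indexed by $l=0,1,2,3$. For a set of colors $J\subseteq[k]$, prescribe the following symmetric inner products, with all others zero:

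- $K(w^*,o)=K(o',o)=K(o',x_{\rm val})=1$;
- $K=1$ between $o$ and each vertex of $P_0$ with color in $J$, and between $o'$ and each vertex of $P_M$;
- $K=1$ between copies of the same vertex in consecutive layers;
- if $e_j=\{a,b\}$, extra example $l$ of $Q_j$ has inner product $\lambda$ with both $a$ and $b$ in $P_{j-1}$, $\iota^l$ with $a$ in $P_j$, and $\iota^{3l}$ with $b$ in $P_j$.

Scale the training inputs by $s$.

**Longest walks.** Inner products inside a layer vanish, so a nonzero walk takes at most one step per layer in each epoch. A walk of length $LE$ passes through every layer in every epoch. Consider paths that start at the copy of vertex $u$ in $P_j$ and take one example from each later layer up to $P_M$. Let $\Gamma_u^j$ be the sum, over these paths, of the product of their switches and entries of $K$. By (3),

$$
[s^{4LE}]\,v=-\eta^{2LE}z_oz_{o'}\Big(\sum_{u:\ \operatorname{color}(u)\in J}\Gamma_u^0\Big)^k .
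$$

Sum over $J$ with signs $(-1)^{k-|J|}$. By inclusion–exclusion, the last factor becomes $k!\sum_S\prod_{u\in S}\Gamma_u^0$, where $S$ ranges over sets with one vertex of each color.

**Expectations.** Let $e_j=\{a,b\}$, and let $z_0,\dots,z_3$ denote the switches of its extra examples. Put

$$
\xi=\sum_l\iota^lz_l,\qquad\xi'=\sum_l\iota^{3l}z_l,\qquad\Xi=\xi\Gamma_a^j+\xi'\Gamma_b^j .
$$

Then $\Gamma_u^M=z_{u,P_M}$ and

$$
\Gamma_u^{j-1}=z_{u,P_{j-1}}\big(z_{u,Q_j}\Gamma_u^j+\mathbf 1\{u\in e_j\}\,\lambda\Xi\big).
$$

The variables $\xi,\xi',\xi^2,\xi'^2$ have mean zero, and $\mathbb E_p\xi\xi'=4p(1-p)$. Condition on the layers from $P_j$ onward. Then $\Xi$ has mean zero and $\Xi^2$ has mean $8p(1-p)\Gamma_a^j\Gamma_b^j$. The conditional mean of $\prod_{u\in S}\Gamma_u^{j-1}$ is therefore

$$
p^{2k}\Big(1+\mathbf 1\{e_j\subseteq S\}\,8\lambda^2\frac{1-p}{p}\Big)\prod_{u\in S}\Gamma_u^j .
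$$

If $S$ spans $\nu(S)$ edges, iteration gives

$$
\mathbb E_p\prod_{u\in S}\Gamma_u^0=p^{k(2M+1)}\Big(1+8\lambda^2\frac{1-p}p\Big)^{\nu(S)} .
$$

The coefficient of $\lambda^{k(k-1)}$ is positive on $(0,1)$ if $S$ is a clique, and zero otherwise. By (2), the signed sum over $J$ of $[s^{4LE}\lambda^{k(k-1)}]\Phi_o$ is nonzero exactly when a multicolored clique exists.

Interpolation in $s,\lambda,\iota$ computes this sum from $2^k|G|^{O(1)}$ instances, each of length $|G|^{O(1)}$ and with $k/2$ epochs. An $f(E)N^{o(E)}$ algorithm would therefore contradict ETH. ∎

### B.7 Proof of Theorem 5.1

**Fixed dimension.** With a constant step size, the step matrix depends only on the example and its switch. Write it as $A_i(a)$. Under reshuffling,

$$
v_\sigma(z)=\Lambda\big(U_{\sigma_T}(z_{\sigma_T})\cdots U_{\sigma_1}(z_{\sigma_1})\big),
$$

where $U_i(a)=A_i(a)^{\otimes2}$ and $\Lambda(X)=-\operatorname{vec}(W)^\top Xu_0^{\otimes2}$ is linear. Let $Y_1,\dots,Y_E$ be matrices of indeterminates of the same size. Let $\partial_{e,U}$ denote differentiation with respect to $Y_e$ in direction $U$.

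By the product rule, differentiating $Y_e^n$ in $n$ given directions produces the sum of their products in all $n!$ orders. Hence

$$
\bar v(z)=(n!)^{-E}\,C_n(z_n)\cdots C_1(z_1)\,\Lambda(Y_E^n\cdots Y_1^n),
\qquad C_i(a)=\prod_{e=1}^E\partial_{e,U_i(a)} .
$$

The maps $C_i(a)$ act linearly on polynomials of degree at most $nE$ in a constant number of variables. This space has polynomial dimension. The initial polynomial is obtained by repeated matrix multiplication, and all coefficients have polynomial bit length. Apply Lemma B.1.

Under single shuffle, Section B.2 shows that $v_\sigma$ is a linear functional of $P^{\otimes2E}$, where $P$ is the product of the step matrices in one epoch. The same argument applies with a single matrix $Y$ and $U_i(a)=A_i(a)^{\otimes2E}$.

**Unrestricted dimension.** Let $\mathrm{Ham}$ be the number of orderings of the vertices of a simple graph $G$ that form a path. Computing it is #P-hard (Liśkiewicz et al. 2003). Use one example per vertex and two more, $o$ and $o'$. Let $K$ be the adjacency matrix on the vertices. Give $o$ and $o'$ inner product one with every vertex, and set $K(w^*,o)=1$. Entries not specified here or below are zero.

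Scale the training inputs by $s$. Only the walk through all $T$ steps contributes to the top coefficient, so

$$
[s^{4T}]\,\Phi_o=-\eta^{2T}\,\mathbb E_\sigma[\omega(\sigma)^2]\int_0^1p^{n-1}\mu(dp),
$$

$$
\omega(\sigma)=K(w^*,\sigma_1)\,K(\sigma_T,x_{\rm val})\prod_{t<T}K(\sigma_t,\sigma_{t+1}).
$$

For single shuffle, set $K(o,o')=K(o',x_{\rm val})=1$. Then $\omega=1$ if the permutation starts at $o$, follows a Hamiltonian path of $G$, and ends at $o'$. Otherwise $\omega=0$. Thus $\mathbb E\omega^2=\mathrm{Ham}/n!$.

For reshuffling, set instead $K(o,o)=K(o',o')=\lambda$ and $K(o,x_{\rm val})=K(o',x_{\rm val})=1$. A diagonal entry can occur only at one of the $E-1$ epoch boundaries. The coefficient of $\lambda^{2E-2}$ in $\omega^2$ is therefore one if the epochs run alternately from $o$ to $o'$ and back, each along a Hamiltonian path of $G$, and zero otherwise. Its expectation is $(\mathrm{Ham}/n!)^E$.

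In both cases, interpolation recovers $\mathrm{Ham}$. ∎

## References

- Arvind, V., Joglekar, P. S., and Srinivasan, S. 2009. Arithmetic circuits and the Hadamard product of polynomials. *FSTTCS*.
- Barvinok, A. 2000. New permanent estimators via non-commutative determinants. arXiv preprint.
- Baur, W., and Strassen, V. 1983. The complexity of partial derivatives. *Theoretical Computer Science* 22.
- Cygan, M., et al. 2015. *Parameterized Algorithms*. Springer.
- Gemmell, P., and Sudan, M. 1992. Highly resilient correctors for polynomials. *Information Processing Letters* 43.
- Ghorbani, A., and Zou, J. 2019. Data Shapley: Equitable valuation of data for machine learning. *ICML*.
- Hara, S., Nitanda, A., and Maehara, T. 2019. Data cleansing for models trained with SGD. *NeurIPS*.
- Jia, R., et al. 2019. Efficient task-specific data valuation for nearest neighbor algorithms. *PVLDB* 12.
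- Karmarkar, N., Karp, R., Lipton, R., Lovász, L., and Luby, M. 1993. A Monte-Carlo algorithm for estimating the permanent. *SIAM Journal on Computing* 22.
- Kwon, Y., Rivas, M. A., and Zou, J. 2021. Efficient computation and analysis of distributional Shapley values. *AISTATS*.
- Lipton, R. 1991. New directions in testing. *Distributed Computing and Cryptography*, DIMACS 2.
- Liśkiewicz, M., Ogihara, M., and Toda, S. 2003. The complexity of counting self-avoiding walks in subgraphs of two-dimensional grids and hypercubes. *Theoretical Computer Science* 304.
- Lyu, Z., and Peng, L. 2026. Exact and certified Data Shapley for weighted nearest neighbor regression. arXiv:2607.11956.
- Markov, I. L., and Shi, Y. 2008. Simulating quantum computation by contracting tensor networks. *SIAM Journal on Computing* 38.
- Marzouk, R., Bassan, S., and Katz, G. 2025. SHAP meets tensor networks: Provably tractable explanations with parallelism. *NeurIPS*.
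- Mohammadi, M., Reznikov, G., Sinitcyn, P., Muandet, K., and Chau, S. L. 2026. QuadraSHAP: ε-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870.
- Owen, G. 1972. Multilinear extensions of games. *Management Science* 18.
- Takada, M., and Shingaki, R. 2026. What moved the alarm score? Causal attribution with exact computation and scarce-incident estimation. arXiv:2610.27534.
- Valiant, L. G. 1979. The complexity of computing the permanent. *Theoretical Computer Science* 8.
- Wang, J. T., Zhu, Y., Wang, Y.-X., Jia, R., and Mittal, P. 2023. Threshold KNN-Shapley: A linear-time and privacy-friendly approach to data valuation. arXiv:2308.15709.
- Wang, J. T., Mittal, P., and Jia, R. 2024. Efficient Data Shapley for weighted nearest neighbor algorithms. *AISTATS*.
- Wang, J. T., Mittal, P., Song, D., and Jia, R. 2025. Data Shapley in one training run. *ICLR*.
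- Zhang, G., Oettershagen, L., Wang, L., and Gionis, A. 2026. Efficient Banzhaf-based data valuation for k-nearest neighbors classification. *PVLDB* 19.
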